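# Linear calibrated forecasts: Uniqueness of tracking and impossibility beyond two outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract** The tracking forecast of Mannor, Shamma, and Arslan is an exponentially weighted average of past outcomes. It is weakly calibrated on every binary sequence, but not on every ternary one. We ask what other weights could achieve, allowing them to vary arbitrarily from stage to stage. For binary outcomes we prove a converse to the tracking theorem. If older outcomes never receive more weight than newer ones, every weakly calibrated average coincides asymptotically with a tracking forecast. Without this restriction, weak calibration is equivalent to passing one cubic test, and also to being a tracking forecast along random subsequences. For three outcomes, no choice of weights is weakly calibrated, and the error is bounded below by an absolute constant. Consequently, there is one finite game in which smooth fictitious play has nonvanishing swap regret however the past is weighted.

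**Keywords** Calibration · Tracking forecast · Exponential smoothing · Reynolds operators · Fictitious play

## 1 Introduction

The simplest way to forecast the next outcome of a sequence is to average the previous ones. Empirical frequencies, sliding windows, and exponential smoothing all do so, and differ only in their weights. A standard way to judge a forecast is calibration: over the stages at which it is close to a given value, the outcomes should average to roughly that value. Calibration on arbitrary sequences can be achieved with randomization (Foster & Vohra, 1998), and a weak form of it can be achieved deterministically (Kakade & Foster, 2004; Foster & Hart, 2018). These deterministic schemes solve a fixed point problem at every stage.

Mannor, Shamma, and Arslan (2007) proved that for two outcomes an average is enough. Their tracking forecast, which they credit to Foster, is exponential smoothing with a slowly vanishing step size, and it is weakly calibrated on all binary sequences. They also gave a cyclic ternary sequence on which it fails. This raises a question about the weights. *Which weighted averages are calibrated on all binary sequences, and does any of them survive a third outcome?* We answer both parts, with no assumption of stationarity, bounded memory, computability, or rate of convergence.

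To our knowledge, earlier results cover only particular weights. Schneider and Vodrahalli (2024) show that responding to a sliding window leads to linear regret. Peng (2025), Fishelson et al. (2025), and Fishelson and Mohri (2026) obtain calibration for any number of outcomes by choosing *at random* among several averages of the past. Our result shows that no single average can replace such a choice, even for weak calibration. This does not follow from the hardness result of Hazan and Kakade (2012), which concerns polynomial rates as the number of outcomes grows.

Two classical results are relatives of our binary theorem. Rota (1964) represented operators satisfying the Reynolds identity as exponential averages along a flow. Puri and Rubin (1970) characterized the exponential density by what is, in our terms, the convolution case of (6) below. Both concern exact identities. We obtain such identities from calibration only up to an error that is small on average, for weights that may involve unboundedly many time scales. Our proofs do not use these two results.

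### 1.1 Outline of the paper

Section 2 defines the forecasts under study. Section 3 states the three main theorems and proves two of them. Section 4 gives the consequences for repeated games. The uniqueness theorem has the longest proof, which is deferred to the appendix.

**Notation:**

– $K$ is the horizon, stages are $0,\ldots,K-1$, and limits are taken as $K\to\infty$.

– $\langle z\rangle=\frac1K\sum_{k<K}z(k)$. For a matrix, $\|A\|_K=\frac1K\sum_{k,j<K}|A_{kj}|$.

– $y$ and $z$ denote real sequences that may depend on $K$ and are bounded uniformly in $K$. A limit that holds for all such sequences is therefore uniform over sequences with a given bound. Outcome sequences $x$ do not depend on $K$.

– $y\approx z$ means $\langle|y-z|\rangle\to0$.

– Products and functions of sequences are taken pointwise. $1_S$ is the indicator of $S$, and $s_+=\max(s,0)$.

– $\Delta$ is the probability simplex in $\mathbb R^n$, and $|\cdot|$ is the Euclidean norm on $\mathbb R^n$.

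## 2 Linear forecasts

We recall weak calibration in Section 2.1 and list the relevant classes of forecasts in Section 2.2.

### 2.1 Weak calibration

At stage $k$, a forecast $f(k)\in\Delta$ is issued and an outcome $x(k)$, a vertex of $\Delta$, is observed. For a Lipschitz test function $w:\Delta\to\mathbb R^+$, the calibration error is
$$e_w(K)=\langle w(f)(x-f)\rangle .$$

**Definition 2.1.** A forecasting scheme **passes** $w$ if $e_w(K)\to0$ for every outcome sequence. It is **weakly calibrated** if it passes every test function.

When $n=2$, we identify $x(k)$ and $f(k)$ with their first components.

### 2.2 Classes of forecasts

**Linear forecasts:** For $k\ge1$,
$$f(k)=\sum_{j<k}A_{kj}x(j),\qquad A_{kj}\ge0,\qquad \sum_{j<k}A_{kj}=1 .$$
The weights are fixed in advance and are otherwise arbitrary. The two constraints just say that $f(k)\in\Delta$. Since one stage has no effect on any limit, we set $A_{00}=1$ for bookkeeping. Then $f=Ax$, where $A$ is a lower triangular stochastic matrix.

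**Recency weighted forecasts:** Linear forecasts with $A_{k0}\le A_{k1}\le\cdots\le A_{k,k-1}$ for every $k$. No relation between different rows is assumed.

**Tracking forecasts:** Linear forecasts generated by
$$f(k+1)=f(k)+a(k)\,(x(k)-f(k)),\qquad a(k)\in[0,1]. \tag{1}$$
Mannor et al. (2007) take $a(k)=(k+1)^{-\rho}$ with $0<\rho<1$, which gives a recency weighted forecast.

**Balanced forecasts:** Linear forecasts whose column sums $c_j=\sum_{k<K}A_{kj}$ satisfy $c\approx1$. Equivalently, $\langle Az\rangle=\langle z\rangle+o(1)$ for all $z$.

If $A$ is balanced, then $y\approx z$ implies $Ay\approx Az$, because $|Ay-Az|\le A|y-z|$.

## 3 Calibration of linear forecasts

The results are stated in Section 3.1. The general binary theorem is proved in Section 3.2, and larger alphabets are treated in Section 3.3.

### 3.1 Main results

**Theorem 3.1.** *Let $n=2$.*

1. *A tracking forecast is weakly calibrated if and only if it is balanced and $\langle a\rangle\to0$.*
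2. *A recency weighted forecast $A$ is weakly calibrated if and only if $\|A-T\|_K\to0$ for some weakly calibrated tracking forecast $T$.*

The conclusion of part 2 concerns the weights themselves, in total variation. It fails without recency weighting: separate tracking forecasts for the even and the odd stages together form a weakly calibrated linear forecast. The next theorem shows that passing to subsequences, possibly random ones, accounts for all other examples.

Let $Q$ be a linear forecast, read as the transition matrix of a Markov chain $k=j_0,j_1,j_2,\ldots$. The chain moves backward in time until it is absorbed at $0$. For a constant $a\in(0,1)$, define
$$F(k)=\sum_{i\ge1}a(1-a)^{i-1}x(j_i). \tag{2}$$
This is recursion (1), with step size $a$, run along the random subsequence leading up to $k$.

**Theorem 3.2.** *Let $n=2$. The following are equivalent for a linear forecast $A$.*

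1. *$A$ is weakly calibrated.*
2. *$A$ passes the single test $w(f)=f^3$.*
3. *$A$ is balanced and satisfies the Reynolds identity*
$$Ay\cdot Az\approx A\big(y\cdot Az+z\cdot Ay-Ay\cdot Az\big)\quad\text{for all }y,z. \tag{3}$$
4. *For every $a\in(0,1)$ there is a balanced $Q$ such that, for every outcome sequence,*
$$\limsup_{K\to\infty}\big\langle\mathbb E(F-f)^2\big\rangle\le a .$$

If one regards $z-Az$ as the derivative of $Az$, then (3) is the product rule.

**Theorem 3.3.** *Let $n\ge3$ and $w(f)=f_1$. There is an absolute constant $c_0>0$ such that every linear forecast has $\limsup_K|e_w(K)|\ge c_0$ on some outcome sequence.*

Appendix B derives Theorem 3.1 from Theorem 3.2. The main difficulty is to show that the weights have, locally, a single time scale. After that, (3) forces different rows to be proportional on their common past.

### 3.2 Proofs for Theorem 3.2

Statement 1 trivially implies statement 2. We prove the other three implications of the cycle.

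#### 3.2.1 From one test to the Reynolds identity

*Step 1: Individual weights are small.* Let $d_K=\frac1K\sum_{k,j<K}A_{kj}^2$. If the outcomes are fair coin flips, then at any stage $k\ge1$,
$$\mathbb E[f^3(x-f)]=-\mathbb E\big[(f^3-\tfrac18)(f-\tfrac12)\big]\le-\tfrac14\operatorname{Var}f=-\tfrac1{16}\sum_jA_{kj}^2 .$$
Statement 2 and bounded convergence give
$$d_K\to0. \tag{4}$$

*Step 2: Real inputs.* Let $\Lambda_K(z)=\langle(Az)^3(z-Az)\rangle$. We claim that $\Lambda_K(z)\to0$ for all $[0,1]$-valued $z$. Otherwise, there are horizons $K_i$ and sequences $z_i$ with $|\Lambda_{K_i}(z_i)|$ bounded away from zero. By (4), we may thin the horizons so that $K_{i-1}/K_i\to0$ and $K_{i-1}d_{K_i}\to0$.

Draw independent binary outcomes with mean $z_i(k)$ for $K_{i-1}\le k<K_i$. At horizon $K_i$, bounding the bias by Cauchy–Schwarz and adding the variance gives
$$\mathbb E\langle(Ax-Az_i)^2\rangle\le(K_{i-1}+1)\,d_{K_i}\to0 .$$
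Also, $\langle(Az_i)^3(x-z_i)\rangle\to0$ in mean square. Hence $\Lambda_{K_i}(x)-\Lambda_{K_i}(z_i)\to0$ in probability. This is a contradiction, since $\Lambda_{K_i}(x)\to0$ for every $x$.

*Step 3: Polarization.* Given $z$, write $u=Az$ and $u'=z-u$. The polynomial $s\mapsto\Lambda_K(\frac12+sz)$ tends to zero for all small $s$, so its coefficients do:
$$\langle u^d\,u'\rangle\to0,\qquad d=0,1,2,3. \tag{5}$$
The case $d=0$ says that $A$ is balanced. In the cases $d=1,2$, replace $z$ by $z+sy$ and take the coefficient of $s$. This gives
$$\langle y\cdot Az+z\cdot Ay-2Ay\cdot Az\rangle\to0, \tag{6}$$
$$\langle(2uu'-u^2)Ay+u^2y\rangle\to0. \tag{7}$$
Now choose $y=u^2+2uu'$. We use (6) with both arguments equal to $y$, then (7), then (5) with $d=3$:
$$\langle(Ay-u^2)^2\rangle=\langle(y-2u^2)Ay+u^4\rangle+o(1)=\langle u^4-u^2y\rangle+o(1)=-2\langle u^3u'\rangle+o(1)\to0 .$$
Thus $u^2\approx A(2uz-u^2)$. This is the diagonal case of the symmetric bilinear identity (3), so (3) follows.

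#### 3.2.2 From the Reynolds identity to random subsequences

*Step 1: A chain rule.* By (3) and induction, $u^d\approx A(u^d+du^{d-1}u')$ for all $d\ge1$. Approximating a function and its derivative by polynomials, we obtain
$$g(u)\approx A\big(g(u)+g'(u)u'\big)$$
for every continuously differentiable $g$.

Let $B=(1-a)A+a\,\mathrm{Id}$, so that $Bz=u+au'$. If $g$ is also convex and nonnegative, then
$$a\big(g(u)+g'(u)u'\big)\le g(u)+ag'(u)u'\le g(Bz).$$
Approximating $(s-\theta)_+$ uniformly by such functions gives, for each $\theta$,
$$\big(Az-\theta-a^{-1}A(Bz-\theta)_+\big)_+\approx0. \tag{8}$$

*Step 2: Construction of $Q$.* We combine minimax with sampling, as in the proof of the dense model theorem by Reingold et al. (2008). Let $\mathcal Q$ be the set of stochastic $K\times K$ matrices with $Q\le A/a$ entrywise. For $|z|\le1$, define
$$\Phi_k(z)=(Az)(k)-\max_{Q\in\mathcal Q}(QBz)(k).$$
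By linear programming duality, the maximum equals
$$\min_{\theta\in[-1,1]}\big\{\theta+a^{-1}\big(A(Bz-\theta)_+\big)(k)\big\}.$$
Applying (8) on arbitrarily fine finite nets of values $\theta$ shows that
$$\eta_K:=\max_{|z|\le1}\frac1K\sum_k\Phi_k(z)_+\to0 .$$

The rows of $Q$ can be chosen separately. The minimax theorem therefore provides a random pair $(y,z)$ of sign vectors with
$$\min_{Q\in\mathcal Q}\max_{|z|\le1}\langle|Az-QBz|\rangle=\frac1K\sum_k\Phi_k(\zeta_k),\qquad \zeta_k=\mathbb E[y(k)z]. \tag{9}$$
Replace the expectation by an average over $r$ independent copies of $(y,z)$. The resulting vectors $\hat\zeta_k$ take at most $2^r$ values as $k$ varies, and each coordinate has expected error at most $r^{-1/2}$. Moreover,
$$|\Phi_k(\zeta)-\Phi_k(\hat\zeta)|\le\big((A+AB/a)|\zeta-\hat\zeta|\big)(k).$$
So (9) is at most $2^r\eta_K+2/(a\sqrt r)$ for every $r$, and hence tends to zero.

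Take the rows $2^{i-1}\le k<2^i$ of $Q$ from a minimizer for the horizon $2^i$. This defines a linear forecast $Q\le A/a$ with $Az\approx QBz$ for all $z$.

*Step 3: Mean and variance of $F$.* Since $Q\le A/a$, the matrix $Q$ preserves $\approx$. Iterating $Az\approx aQz+(1-a)QAz$ gives
$$Az\approx\sum_{i\ge1}a(1-a)^{i-1}Q^iz .$$
In particular, $\mathbb EF\approx f$. The series also shows that $Az\approx aQz+(1-a)AQz$. Averaging this relation gives $\langle z\rangle=\langle Qz\rangle+o(1)$, so $Q$ is balanced.

Let $D(k)=\operatorname{Var}F(k)$ and $y=ax+(1-a)\mathbb EF$. Conditioning on $j_1$,
$$D=(1-a)^2QD+Q(y^2)-(\mathbb EF)^2 .$$
Here $y\approx f+a(x-f)$, and averaging (3) gives $\langle f(x-f)\rangle\to0$. Therefore
$$a(2-a)\langle D\rangle=a^2\langle(x-f)^2\rangle+o(1)\le a^2+o(1),$$
which proves statement 4.

#### 3.2.3 From random subsequences to calibration

This is the antiderivative argument of Mannor et al. (2007), applied along the chain. Let $j_0$ be uniform on the first $K$ stages. Let $F_0$ and $F_1$ be the sums (2) started at $j_0$ and $j_1$, so that
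$$F_0=F_1+a(x(j_1)-F_1).$$
Since $Q$ is balanced, the laws of $(j_0,F_0)$ and $(j_1,F_1)$ differ by $o(1)$ in total variation. If $W'=w$, then
$$o(1)=\mathbb E[W(F_0)-W(F_1)]=a\,\mathbb E[w(F_1)(x(j_1)-F_1)]+O(a^2).$$
Thus $\langle\mathbb E[w(F)(x-F)]\rangle=O(a)+o(1)$. Replacing $F$ by $f$ costs $O(\sqrt a)+o(1)$. The constants depend only on $w$, and $a$ is arbitrary. □

### 3.3 Three or more outcomes

We now prove Theorem 3.3. There is no known time scale on which to build a cycle, so we argue indirectly. Calibration would make $A$ nearly a symmetric projection, and we show that this is incompatible with using only the past. The choice of smallest almost closed sets, and their improvement by thresholding, follow the expander decomposition of Kun (2016).

Fix $K\ge20$ and let
$$\delta=\max_{|y|,|z|\le1}\big|\langle Az\cdot(y-Ay)\rangle\big| .$$
We first show that $\delta\ge2\cdot10^{-8}$. Put $\varepsilon=1/60$. We may assume $\delta\le\varepsilon$.

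*Step 1: An energy bound.* Taking $z=1$ gives $\langle|c-1|\rangle\le\delta$. For $u=Az$ with $|z|\le1$,
$$\mathcal E(u):=\sum_{k,j}A_{kj}(u(k)-u(j))^2=K\big\langle2u(u-Au)-(u^2-A(u^2))\big\rangle\le3\delta K .$$
For disjoint sets $H_i$, take $z=\sum_i\pm1_{H_i}$ with independent fair signs. The expectation gives
$$\sum_i\mathcal E(A1_{H_i})\le3\delta K. \tag{10}$$

*Step 2: A partition of the stages.* Write $W(S,S')=\sum_{k\in S,\,j\in S'}(A_{kj}+A_{jk})$. Let $V_1$ contain all stages. While $V_i$ is nonempty, let $P_i$ be a smallest nonempty subset of $V_i$ with
$$W(P_i,V_i\setminus P_i)\le\varepsilon|P_i|,$$
and set $V_{i+1}=V_i\setminus P_i$. Such a subset exists because $V_i$ qualifies. The total weight between different parts is at most $\varepsilon K$.

Let $H_i$ consist of the earliest $\lceil|P_i|/2\rceil$ stages of $P_i$, and let $u_i=A1_{H_i}$. A row in $H_i$ puts no weight on the later set $P_i\setminus H_i$. Hence $\sum_i\sum_{k\in H_i}(1-u_i(k))\le\varepsilon K$. Since $\sum_ku_i(k)=\sum_{j\in H_i}c_j$, it follows that
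$$\sum_i\sum_k|u_i(k)-1_{H_i}(k)|\le(2\varepsilon+\delta)K\le K/20 .$$
Call $P_i$ *good* if its inner sum is at most $|P_i|/10$ and $P_i\ne\{0\}$. Good parts cover at least $K/2-1$ stages. No singleton is good, because $A_{kk}=0$ for $k\ge1$. A good part therefore has $|P_i|/2\le|H_i|\le2|P_i|/3$.

*Step 3: Thresholding.* Let $P_i$ be good, let $\theta\in[\frac13,\frac23]$, and put $L=\{k\in V_i:u_i(k)>\theta\}$. This set differs from $H_i$ in at most $3|P_i|/10$ stages, so $|P_i|/5\le|L|<|P_i|$. By minimality of $P_i$,
$$W(L,V_i\setminus L)>\varepsilon|L|\ge|P_i|/300 .$$
Let $\hat u_i$ be $u_i$ clipped to $[\frac13,\frac23]$. Integrating over $\theta$ and summing over good parts gives
$$\sum_{k,j}A_{kj}\sum_i|\hat u_i(k)-\hat u_i(j)|\ge\frac{K/2-1}{900}\ge\frac K{2000}.$$
Because $\sum_iu_i\le1$, at most four indices $i$ contribute for each pair $(k,j)$. By Cauchy–Schwarz and (10), the left side is at most $K\sqrt{12\delta}$. Hence $\delta\ge2\cdot10^{-8}$.

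*Step 4: The outcome sequence.* The maximum defining $\delta$ is attained at sign vectors, which divide the stages into four classes. Expand the bilinear form into sixteen terms. We find classes $S,S'$, equal or disjoint, with
$$|\langle A1_S\cdot(1_{S'}-A1_{S'})\rangle|\ge10\eta,\qquad\eta=10^{-10}.$$
Use outcome 1 on $S$, outcome 2 on $S'\setminus S$, and outcome 3 elsewhere. Then a component of $e_w(K)$ has absolute value at least $10\eta$.

It remains to produce a single infinite sequence. Let $h_t=A1_{[0,t)}$. Suppose first that $\limsup\langle h_t\rangle\ge\eta$ for some $t$. Use outcome 1 before $t$ and outcome 2 from then on. The first component of the error is $-\langle h_t^2\rangle+o(1)$, so $\limsup|e_w|\ge\eta^2$.

Otherwise, for each $t$ and all large $K$, changing the first $t$ outcomes changes each component of the error by at most $2\langle h_t\rangle+t/K\le3\eta$. Every finite string then has a longer extension with error at least $7\eta$, and we extend repeatedly. In both cases $c_0=\eta^2$ works. □

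## 4 Linear forecasts in repeated games

Calibration matters in games because it controls swap regret, and thereby convergence to correlated equilibria (Foster & Vohra, 1997). Consider a player with an $m\times n$ payoff matrix $M$, whose opponent plays $x(k)$.

**Smooth fictitious play with a linear forecast:** The player chooses move $b$ with probability $p_b(k)$ proportional to $\exp((Mf(k))_b/\tau)$, where $f=Ax$ and $\tau>0$.

Her swap regret is
$$R_K=\max_\phi\Big\langle\sum_bp_b\big((Mx)_{\phi(b)}-(Mx)_b\big)\Big\rangle,$$
where $\phi$ ranges over maps from her moves to her moves.

**Corollary 4.1.**

1. *Let $n=2$. If $A$ satisfies the conditions of Theorem 3.2, then $\limsup R_K\le\tau\log m$ in every game and on every sequence. Otherwise, there are a game and a sequence for which $\limsup R_K$ stays above a positive constant as $\tau\to0$.*
2. *There are a game with $n=3$ and constants $c_1,\tau_0>0$ such that every linear forecast has, on some sequence, $\limsup R_K\ge c_1$ for all $\tau\le\tau_0$.*

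**Proof:** The logit response satisfies $\max_b(Mf)_b-p^{\mathrm T}Mf\le\tau\log m$. Under weak calibration, the tests $p_b$ allow us to replace $x$ by $f$ in $R_K$. This gives the upper bound.

For the lower bounds we use the standard reduction through the quadratic score. Theorem 3.2 or 3.3 gives a sequence with $\limsup|e_w|\ge13\eta>0$, for a $3$-Lipschitz test with values in $[0,1]$. In part 2, $\eta$ is an absolute constant. Let the moves be the points $b$ of an $\eta$-net of $\Delta$, with payoff $2b^{\mathrm T}x-|b|^2$. If $\tau\log m\le3\eta^2$, then $\sum_bp_b|b-f|^2\le4\eta^2$.

Put $\bar x_b=\langle p_bx\rangle/\langle p_b\rangle$. Swapping $b$ for the net point nearest to $\bar x_b$ shows that
$$R_K\ge\sum_b\langle p_b\rangle|\bar x_b-b|^2-\eta^2 .$$
On the other hand, $e_w$ is within $11\eta$ of $\sum_b\langle p_b\rangle w(b)(\bar x_b-b)$. Thus $|e_w|\le\sqrt{R_K+\eta^2}+11\eta$, and $\limsup R_K\ge3\eta^2$. □

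## 5 Concluding remarks

Among recency weighted averages, the tracking forecast is essentially the only one that is calibrated on binary sequences, and no reweighting repairs its failure on three outcomes. A universally calibrated average over a larger alphabet must use weights that are random or that depend on the outcomes.

Our results are qualitative. Theorem 3.1 comes with no rate, and we have not tried to optimize the very small constant in Theorem 3.3. It remains open which linear forecast has the least worst case error on three outcomes.

## Appendix

### A. Localization by random signs

**Lemma A.1.** *Let $R$ be a multilinear map from sequences to sequences, with $\langle R(z_1,\ldots,z_d)^2\rangle\le\eta$ whenever all $|z_i|\le1$. If $S$ ranges over disjoint sets and $|z_i^S|\le1_S$, then $\sum_S\langle R(z_1^S,\ldots,z_d^S)^2\rangle\le\eta$.*

**Proof:** Take $z_i=\sum_S\pm z_i^S$, with all signs independent and fair. The expectation of $\langle R^2\rangle$ is a sum of nonnegative terms indexed by $d$-tuples of sets. Keep the diagonal terms. □

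### B. Proof of Theorem 3.1

For part 1, necessity follows from Theorem 3.2 and (4), since $a(k)\le T_{k+1,k}$. For sufficiency, let $|z|\le1$, $u=Tz$, and $\xi=u^2-T(2uz-u^2)$. Then $\xi(0)=0$ and
$$\xi(k+1)=(1-a(k))\,\xi(k)+a(k)^2(z(k)-u(k))^2 .$$
So $0\le\xi\le4Ta$, and $\langle Ta\rangle=\langle a\rangle+o(1)\to0$. This gives (3), and Theorem 3.2 applies.

For part 2, note that if $\|A-T\|_K\to0$, then $A$ is weakly calibrated exactly when $T$ is. It remains to construct $T$ from a weakly calibrated, recency weighted $A$. Such an $A$ is balanced and satisfies (3), (4), and (6).

Fix $\varepsilon\in(0,\frac12)$. Steps 1–5 show that, for all large $K$, some tracking forecast has $\|A-T\|_K\le3\varepsilon$. It suffices to do this along a subsequence of any given sequence of horizons.

*Step 1: Choosing intervals.* Let
$$\lambda(t,s)=\sum_{t\le k<s}\sum_{j<t}A_{kj}.$$
By balance, $\lambda(t,K)=\sum_{j<t}(c_j-1)=o(K)$ uniformly in $t$.

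Starting at $t=0$, repeatedly cut off the interval $[t,t+L)\subseteq[0,K)$, where $L$ is the least power of two with $\lambda(t,t+L)\le\varepsilon L$. If $L\ge2$, minimality gives
$$\lambda(t,s)\ge\varepsilon(s-t)/2\qquad(t<s\le t+L). \tag{11}$$
When no such $L$ exists, the same bound holds for $s=K$, so only $o(K)$ stages are left.

Each interval $I$ has $\sum_{k,j\in I}A_{kj}\ge|I|/2$, and hence $\sum_{k,j\in I}A_{kj}^2\ge1/4$. So there are at most $4Kd_K$ intervals. Discard the leftover stages and the intervals shorter than $d_K^{-1/2}$. This removes $o(K)$ stages, whose rows and columns carry weight $o(K)$.

For fixed $r$ and large $K$, cut every remaining interval into $2^r$ equal *$r$-cells*. Let $A_r$ retain the entries $A_{kj}$ with $k,j$ in a common $r$-cell, and be zero elsewhere. Let $E_r$ average over $r$-cells and fix the discarded stages. Pass to a subsequence on which all limits $\mu_r=\lim\langle A_r1\rangle$ exist. They are nonincreasing in $r$.

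Write $r'=\lfloor r/2\rfloor$ and $N_r=2^{r-r'}$. The *parent* of an $r$-cell is the $r'$-cell containing it.

*Step 2: Much shorter scales carry no weight.* We show that $\mu_r\to0$. If $k$ comes after a parent, row $k$ gives its $N_r$ children nondecreasing weights. The $i$th child from the end thus has weight at most $1/i$. Treating the rows inside the parent separately and using balance, we obtain, with $C$ ranging over $r$-cells,
$$\frac1K\sum_C\sum_{k\notin C}(A1_C)(k)^2\le\sigma_r+o(1),\qquad \sigma_r=\mu_{r'}-\mu_r+\frac{1+\log N_r}{N_r}.$$
Note that $\sigma_r\to0$ as $r\to\infty$.

For $0\le z\le1$, apply (6) with both arguments equal to $\sum_C\pm z1_C$, and average over the signs. This gives
$$-o(1)\le\langle z\cdot A_rz-(A_rz)^2\rangle\le\sigma_r+o(1).$$
Put $\alpha=A_r1$. The choices $z=1-\alpha$ and $z=1$ yield
$$\langle(A_r(1-\alpha))^2\rangle\le\langle(1-\alpha)\alpha\rangle+o(1)\le\sigma_r+o(1).$$
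Let $\psi(j)$ be the $j$th column sum of $A-A_r$. By balance,
$$\langle\psi\alpha\rangle=\langle A\alpha-A_r\alpha\rangle=\langle A_r(1-\alpha)\rangle+o(1)\le\sqrt{\sigma_r}+o(1). \tag{12}$$

Next, let $j$ lie in the cell $C=[s',s)$ of an interval $I$ starting at $t$, and put $b_I=\sum_{i\in I}|c_i-1|$. By recency weighting,
$$(s-t)\psi(j)\ge\sum_{k\ge s}\sum_{t\le i<s'}A_{ki}\ge\sum_{t\le i<s'}c_i-\big(s-t-\lambda(t,s)\big)\ge\lambda(t,s)-|C|-b_I .$$
Intervals with $b_I>2^{-r}|I|$ cover $o(K)$ stages. In the others, (11) gives $\psi\ge\varepsilon/4$ beyond the first $8/\varepsilon$ cells. By (12),
$$\mu_r\le(4\sqrt{\sigma_r}+8\cdot2^{-r})/\varepsilon\to0 .$$

*Step 3: Weights and forecasts are nearly constant on cells.* Suppose that row $k$ comes after a parent and gives its children weights $m_1\le\cdots\le m_{N_r}$. Averaging within the $i$th child changes the row by at most $2(m_i-m_{i-1})$ in $\ell_1$, where $m_0=0$. These bounds add up to $2m_{N_r}$. Including the parent that contains $k$, and using balance, we get
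$$\|A-AE_r\|_K\le\gamma_r+o(1),\qquad\gamma_r=2\mu_{r'}+2/N_r\to0. \tag{13}$$
For $|z|\le1$, let $y=(\mathrm{Id}-E_r)Az$. Then $\langle|Ay|\rangle\le\gamma_r+o(1)$ and $\langle y^2\rangle=\langle y\cdot Az\rangle$. By (6),
$$\big\langle((\mathrm{Id}-E_r)Az)^2\big\rangle\le3\gamma_r+o(1). \tag{14}$$

*Step 4: Rows forget in common proportions.* Fix $q<r$ and let $N=2^q$. Let $C_1,\ldots,C_N$ be the $q$-cells of an interval $I$, and define the sequences
$$m_i=A1_{C_i},\qquad G_i=1-\sum_{l>i}m_l .$$
For $k\in I$, $G_i(k)$ is the weight that row $k$ puts on $C_i$ and everything before it.

For each $1\le i<N$, choose an $r$-cell $J\subset C_{i+1}$ uniformly at random. Let $\beta_i\in[0,1]$ be the mean of $m_i$ on $J$ divided by the mean of $G_i$ on $J$, with $0/0=0$. Set $v_i=m_i-\beta_iG_i$. On $J$,
$$v_i^2\le2((\mathrm{Id}-E_r)m_i)^2+2((\mathrm{Id}-E_r)G_i)^2. \tag{15}$$

Applying (3) twice, with $u_l=Az_l$, gives the trilinear identity
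$$u_1u_2u_3\approx A(z_1u_2u_3+u_1z_2u_3+u_1u_2z_3-2u_1u_2u_3).$$
Use it with
$$z_1=z_2=1_{C_i}+\beta_i1_{C_{i+1}\cup\cdots\cup C_N}-\beta_i,\qquad z_3=1_J .$$
Then $u_1=u_2=v_i$, and $z_1u_3$ vanishes at all stages up to the end of $I$. Hence, on $I$,
$$v_i^2\cdot A1_J\le A(v_i^21_J)+|R_I|, \tag{16}$$
where $R_I$ is the difference between the two sides of the identity.

To bound these errors, expand $z_1$ and $z_2$ into a part supported on $I$ and a constant, and move the factors $\beta_i$ of the constant into $z_3$. Lemma A.1 applies to each resulting term, with the constant arguments held fixed. By Cauchy–Schwarz, $\sum_I\sum_{k\in I}|R_I(k)|=o(K)$, uniformly in the choice of the cells $J$.

If $k$ comes after $C_{i+1}$, recency weighting gives $m_i(k)\le2^{r-q}(A1_J)(k)$. For $k\in C_l$, define
$$Z(k)=\sum_{i\le l-2}m_i(k)\,v_i(k)^2,$$
and let $Z=0$ on discarded stages. Sum (16) over $k\in I$, use balance, and average over $J$, which cancels the factor $2^{r-q}$. For each $i$, the right side of (15), summed over $C_{i+1}$ and over all intervals, is at most $12\gamma_rK+o(K)$ by (14) and Lemma A.1. Therefore
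$$\mathbb E\langle Z\rangle\le12N\gamma_r+o(1). \tag{17}$$

*Step 5: The tracking forecast.* Set $\beta_0=\beta_N=0$ and $m_0=0$. At the $h$th stage of $C_i$, use the step size
$$\frac{\beta_i}{(1-\beta_i)|C_i|+h\beta_i},$$
and use step size zero at discarded stages. While crossing $C_i$, the resulting forecast $T$ multiplies all earlier weights by $1-\beta_i$ and spreads weight $\beta_i$ uniformly over $C_i$.

Fix $k\in C_l$ and evaluate all sequences at $k$. Let $\tilde m_i,\tilde G_i$ be the analogues of $m_i,G_i$ for $T$, and put $D_i=G_i-\tilde G_i$. For $1\le i\le l-2$,
$$m_i-\tilde m_i=\beta_iD_i+v_i,\qquad D_{i-1}=(1-\beta_i)D_i-v_i ,$$
and so
$$|m_i-\tilde m_i|+|D_{i-1}|\le|D_i|+2|v_i|. \tag{18}$$
Let $\nu(k)=m_{l-1}+m_l$. For $l\ge2$ we have $|D_{l-2}|\le\nu+\beta_{l-1}+\beta_l$.

Fix $\theta>0$. By recency weighting, the indices $i\le l-2$ with $m_i\ge\theta$ form a final segment of $1,\ldots,l-2$. On this segment, $|v_i|\le\theta+m_iv_i^2/\theta^2$. Outside its cells, row $k$ has weight at most $\nu+N\theta+G_0$. The $\ell_1$ distance between probability vectors is twice the sum of their positive differences. Summing (18) over the segment therefore gives
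$$\sum_j|(AE_q-T)_{kj}|\le2\big(G_0+2\nu+\beta_{l-1}+\beta_l+3N\theta+2Z/\theta^2\big).$$

We now average over $k$. The average of $G_0$ is at most $\varepsilon$, by Step 1. The average of $\nu$ is at most $\gamma_q/2+o(1)$, because $C_{l-1}$ either shares a parent with $C_l$ or is a last child. Also, $G_i=1-m_{i+1}$ on $C_{i+1}$, and $s/(1-t)\le s+t$ for nonnegative $s,t$ with $s+t\le1$. So $\beta_i$ is at most the mean of $\nu$ on $J$. Together with (13) and (17), these bounds give
$$\mathbb E\|A-T\|_K\le2\varepsilon+5\gamma_q+6N\theta+48N\gamma_r/\theta^2+o(1).$$
Choose $q$ large, then $\theta$ small, then $r$ large. The right side is eventually below $3\varepsilon$, so some choice of the cells $J$ gives the required $T$.

*Step 6: One sequence of step sizes.* Since $\varepsilon$ was arbitrary, there are tracking forecasts $T^i$ with $\|A-T^i\|_{2^i}\to0$. Let $T$ use the step sizes of $T^i$ on $[2^{i-1},2^i)$. For $k$ in this range, the rows of $T$ and $T^i$ agree on all columns $j\ge2^{i-1}$. Hence
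$$\sum_{2^{i-1}\le k<2^i}\sum_j|A_{kj}-T_{kj}|\le2^i\|A-T^i\|_{2^i}+2\lambda(2^{i-1},2^i)=o(2^i).$$
Summing over $i$ gives $\|A-T\|_K\to0$. □
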